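\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1.2in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Cm}{\mathsf{C}}
\newcommand{\Rt}{\mathsf{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}

\title{\bf Recoverable Random Utility Models:\\
Compromise, Rotation, and a Dictatorship Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Petralia's compromise-based random utility model, a preference and the choice
shares on the ground set determine choice from every menu. We ask which other
models can do this. Call a model recoverable if it is convex, fits every vector
of shares, predicts each menu from any larger one, and keeps choosing a
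unanimously chosen item while that item is available. Recoverable models are
exactly the limits of irreducible Markov chain choice models. Our main result
concerns theories that assign a recoverable model to every profile of $k$ strict
rankings of a finite set, compatibly with renaming and deleting items. Such a
theory uses at most one ranking and belongs to one of two one-parameter
families: compromise with limited attention, and rotation. Only in the first
family can the ranking be identified from data with positive shares, and only
Petralia's model admits the maximizers of both the ranking and its opposite. For
theories limited to $n\ge4$ items, the classification is exact if $k=1$. If
$k\ge2$, it holds on each menu $A$ up to an error of order $|A|/n$, uniformly in
$k$, and this order is optimal.
\end{abstract}

\section*{Introduction}

An analyst often sees how a population chooses when everything is on offer, and
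must forecast what happens when some items are withdrawn. Petralia (2024)
studies a decision maker (DM) for whom this forecast is immediate. She is torn
between a preference and its opposite, and resolves the conflict by sending a
random number of her best items to the bottom of the ranking, in reverse order.
Given the preference, every vector of choice shares on the ground set then
corresponds to exactly one stochastic choice. Under mild conditions, the
preference itself can also be read from the data.

Two features of this model look like conveniences. The demoted items are
rearranged in one particular way, and the two criteria in conflict, say taste
and health, are exact opposites. How much freedom is there on either point, if
shares are to keep their predictive power? Two examples illustrate the question.

\begin{example}[Three forecasts]\label{ex:forecasts}
Four dishes are ranked $a\rhd b\rhd c\rhd d$ by taste and have shares
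$(0.4,0.3,0.2,0.1)$. Under compromise, a DM whose dish is withdrawn takes the
next available dish down the ranking, or the least tasty available dish if there
is none. She might instead notice each dish on her way down only with
probability $3/4$, with the same fallback. Or she might rotate, starting again
from the top when she runs out of dishes.
\begin{center}
\begin{tabular}{lcc}
\hline
 & $\{b,c,d\}$ & $\{a,b,c\}$\\
\hline
compromise & $(0.7,\,0.2,\,0.1)$ & $(0.4,\,0.3,\,0.3)$\\
compromise with attention $3/4$ & $(0.6,\,0.275,\,0.125)$ & $(0.4,\,0.3,\,0.3)$\\
rotation & $(0.7,\,0.2,\,0.1)$ & $(0.5,\,0.3,\,0.2)$\\
\hline
\end{tabular}
\end{center}
Under all three rules, choices from any menu determine choices from its
submenus.
\end{example}

\begin{example}[Criteria that are not opposite]\label{ex:two}
Keep the same taste ranking, and let health rank the dishes $d,a,c,b$. The
obvious extension of compromise demotes the $i$ tastiest dishes and orders them
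by health. For $i=0$ and $i=3$ it gives the rankings $a,b,c,d$ and $d,a,c,b$.
Both select $a$ from $\{a,b,c\}$, but they disagree on $\{b,c\}$. Shares
observed on $\{a,b,c\}$ no longer yield a forecast.
\end{example}

We show that Example~\ref{ex:forecasts} is close to a complete list, and that
the failure in Example~\ref{ex:two} cannot be repaired. We isolate four
properties of Petralia's model, none of which mentions utility, and call a model
\emph{recoverable} if it has them. Recoverable models are the limits of
irreducible Markov chain choice models (Theorem~\ref{thm:markov}), so there are
many of them.

The picture changes once the model must be built from rankings alone. Consider
a theory that attaches a recoverable model to every finite set ranked strictly
by $k$ criteria, and that is compatible with renaming and deleting items. Then
it ignores all criteria but at most one, and it is a compromise or a rotation
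with a constant attention parameter (Theorem~\ref{thm:main}). Asking that the
criterion be identified eliminates rotation. Asking that the DM be able to
follow both the criterion and its opposite leaves only Petralia's model
(Theorem~\ref{thm:ident}). We also find the exact order of the error in this
classification for theories limited to $n$ items (Theorem~\ref{thm:rate}).
Finally, compromise or rotation appears, approximately, inside every
sufficiently large recoverable model (Theorem~\ref{thm:ramsey}).

Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:models} states the
results, Section~\ref{sec:lit} compares them with earlier work, and
Section~\ref{sec:end} concludes. Proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}

A \emph{ground set} $X$ is a finite nonempty set of items, and a \emph{menu} is
a nonempty subset of $X$. We write $\Delta(X)$ for the probability distributions
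on $X$, $\one_x$ for the point mass at $x$, and
$\|\mu-\nu\|=\frac12\sum_x|\mu(x)-\nu(x)|$ for total variation distance. Linear
orders are strict, and $-\rhd$ is the reverse of $\rhd$.

A \emph{stochastic choice} $\rho$ assigns to each menu $A$ a distribution
$\rho(\cdot,A)$ supported on $A$. Its \emph{shares} are $\rho(\cdot,X)$, and
$\rho|_Y$ is its restriction to the menus contained in $Y$. The \emph{maximizer}
of $\rhd$ selects $\max(A,\rhd)$ from each $A$. A \emph{random utility model}
(RUM) is a mixture of maximizers (Block and Marschak, 1960), and the mixing
distribution is said to \emph{rationalize} it.

\begin{definition}[Petralia, 2024]
Let $x_1\rhd\dots\rhd x_\ell$ list $X$. For $0\le i<\ell$, the \emph{compromise}
$\rhd_i$ ranks the items in the order $x_{i+1},\dots,x_\ell,x_i,\dots,x_1$. The
\emph{compromise-based RUMs} with preference $\rhd$ are the mixtures of the
maximizers of $\rhd_0,\dots,\rhd_{\ell-1}$.
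\end{definition}

The \emph{hitting kernel} $H_A(x,y)$ of an irreducible Markov chain on $X$ is
the probability that the chain started at $x$ first meets $A$ at $y$, time zero
included. With initial distribution $p$, the formula $\rho(\cdot,A)=pH_A$ is the
\emph{Markov chain choice model} of Blanchet, Gallego and Goyal (2016), here
without an outside option.

\section{Recoverable models}\label{sec:models}

\begin{definition}\label{def:rec}
A set $\M$ of stochastic choices on $X$ is a \emph{recoverable model} if it
satisfies:
\begin{itemize}
\item \emph{Recovery.} For each $p\in\Delta(X)$, exactly one member $\rho_p$ of
$\M$ has shares $p$.
\item \emph{Pooling.} $\M$ is convex.
\item \emph{Loyalty.} If $\rho\in\M$ and $\rho(x,X)=1$, then $\rho(x,A)=1$
whenever $x\in A$.
\item \emph{Heredity.} Two members of $\M$ that agree on a menu agree on all its
submenus.
\end{itemize}
\end{definition}

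Pooling says that merging two populations that obey the model gives a third.
Loyalty is a very weak form of regularity. Heredity lets any menu play the role
of the ground set. Together, the axioms fix where demand goes when an item is
missing.

A \emph{substitution system} is a family $H=(H_A)$ of stochastic matrices on
$X$, one for each menu, such that every row of $H_A$ is supported on $A$ and
\begin{equation}\label{eq:system}
H_A(x,x)=1\quad\text{for }x\in A,\qquad\qquad
H_AH_B=H_B\quad\text{for }B\subseteq A .
\end{equation}

\begin{lemma}\label{lem:system}
$\M$ is recoverable if and only if, for some substitution system $H$, it
consists of the stochastic choices $\rho_p(\cdot,A)=pH_A$ with $p\in\Delta(X)$.
Every member then satisfies
\begin{equation}\label{eq:diversion}
\rho(y,A)-\rho(y,A\cup\{x\})=\rho(x,A\cup\{x\})\,H_A(x,y)
\qquad(y\in A,\ x\notin A),
\end{equation}
and any one member with all shares positive determines $H$.
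\end{lemma}

The rules of Example~\ref{ex:forecasts} belong to the following families, where
$0^0=1$.

\begin{definition}\label{def:families}
Let $\rhd$ be a linear order on $X$ and $\gamma\in[0,1]$. We specify
$H_A(x,\cdot)$ for $x\notin A$.
\begin{enumerate}[(i)]
\item \emph{Compromise with attention $\gamma$}, denoted $\Cm_\gamma(\rhd)$. Let
$b_1\rhd b_2\rhd\cdots$ be the items of $A\setminus\{\min(A,\rhd)\}$ that lie
below $x$. Then $H_A(x,b_i)=\gamma(1-\gamma)^{i-1}$, and the remaining
probability goes to $\min(A,\rhd)$.
\item \emph{Rotation with attention $\gamma$}, denoted $\Rt_\gamma(\rhd)$.
Arrange $X$ on a circle from best to worst, the best item following the worst.
Let $b_1,\dots,b_{|A|}$ be the items of $A$ in the order in which they are met
from $x$. Then $H_A(x,b_i)$ is proportional to $(1-\gamma)^{i-1}$.
\end{enumerate}
\end{definition}

\begin{lemma}\label{lem:families}
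Both rules define substitution systems, and hence recoverable models. Moreover,
$\Cm_1(\rhd)$ is the set of compromise-based RUMs with preference $\rhd$.
\end{lemma}

\subsection{Characterization}

We begin with a fixed ground set that carries no structure.

\begin{theorem}\label{thm:markov}
The substitution systems on $X$ are exactly the limits of families of hitting
kernels of irreducible Markov chains on $X$. In particular, every member of a
recoverable model is a RUM.
\end{theorem}

Limits cannot be avoided. A chain with the kernels of $\Cm_\gamma(\rhd)$ could
never leave the two worst items, so it would be reducible when $|X|\ge3$.

Petralia's model is more than one recoverable model: it is a recipe that applies
to every ranked set. We allow such a recipe to use several rankings. A
\emph{profile} $\pi=(X;\rhd^1,\dots,\rhd^k)$ is a ground set with $k\ge1$
arbitrary linear orders on it, called \emph{criteria}.

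\begin{definition}\label{def:theory}
An \emph{ordinal theory} of $k$ criteria, with \emph{range}
$n\in\mathbb N\cup\{\infty\}$, assigns a recoverable model $\M(\pi)$ on $X$ to
every profile $\pi$ with $|X|\le n$, subject to:
\begin{itemize}
\item \emph{Neutrality.} A bijection that carries $\pi$ to $\pi'$ carries
$\M(\pi)$ to $\M(\pi')$.
\item \emph{Restriction.} If $\rho\in\M(\pi)$ and $Y$ is a menu, then
$\rho|_Y\in\M(\pi|_Y)$.
\end{itemize}
The theory is \emph{elementary} if it is $\pi\mapsto\Cm_\gamma(\pm\rhd^j)$ or
$\pi\mapsto\Rt_\gamma(\pm\rhd^j)$, where $\gamma$, $j$ and the sign do not
depend on $\pi$.
\end{definition}

Restriction says that an analyst who sees only some of the items will not reject
a true theory. Together with Recovery it implies Heredity, so that axiom costs
nothing here. We assume no Pareto condition, no monotonicity in the criteria,
and no symmetry among them. The next theorem is our main result.

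\begin{theorem}\label{thm:main}
Every elementary assignment is an ordinal theory. Conversely, an ordinal theory
of $k$ criteria with range $n$ is elementary if $n=\infty$, or if $k=1$ and
$n\ge4$.
\end{theorem}

Thus, with unlimited range, one criterion is a dictator, or an inverse dictator,
over all substitution. The only exception is $\Rt_0$, which spreads demand
uniformly and uses no criterion. The theory cannot weigh the criteria, and it
cannot even randomize among them. In this sense the second judgment in a
compromise cannot be an independent ranking.

For $k=1$, four items are needed. On a set $a\rhd b\rhd c$, any values of
$H_{\{b,c\}}(a,b)$, $H_{\{a,c\}}(b,a)$ and $H_{\{a,b\}}(c,a)$ in $[0,1]$ define
a theory with range three.

\begin{remark}\label{rem:axioms}
Pooling cannot be dropped. The rule of Luce (1959), which renormalizes the
shares on each menu, satisfies all the other requirements if it is taken to be
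uniform on menus of total share zero.

Nor can we allow one more parameter. Let $\sigma$ be the average of the
maximizers of the $k$ criteria, and let $\sigma_x$ select $x$ when it is
available and follow $\sigma$ otherwise. The convex hull of $\sigma$ and the
$\sigma_x$ fits all shares, satisfies Pooling, Loyalty, Neutrality and
Restriction, and responds to every criterion. Its dimension is at most $|X|$,
while a recoverable model has dimension $|X|-1$.
\end{remark}

\subsection{Identification}

Petralia (2024, Lemma 3 and Theorem 3) shows that a compromise-based RUM has
only one rationalization, and that its preference is unique when at least three
shares are positive. Theorem~\ref{thm:main} lets us find all theories with a
comparable property.

Say that a theory \emph{reveals criterion $j$} if any two profiles on the same
ground set of at least three items have the same $j$-th criterion whenever their
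models have a common member with all shares positive.

\begin{theorem}\label{thm:ident}
Consider an ordinal theory with $n=\infty$, or with $k=1$ and $n\ge4$.
\begin{enumerate}[\rm(i)]
\item It reveals criterion $j$ if and only if it is $\Cm_\gamma(\pm\rhd^j)$ with
$\gamma\ne\frac12$.
\item Its model contains the maximizers of both $\rhd^j$ and $-\rhd^j$ at every
profile if and only if it is $\Cm_1(\pm\rhd^j)$.
\end{enumerate}
Furthermore, for every $\gamma\in[0,1]$, each member of $\Cm_\gamma(\rhd)$ is
rationalized by exactly one distribution over linear orders.
\end{theorem}

Part (ii) characterizes compromise-based RUMs, up to the choice of which extreme
is called the preference. Demoting the best items in reverse order is thus a
consequence of the axioms. Part (i) and the last statement show that, among
these theories, identification of a criterion already implies identification of
the randomization over rankings.

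\subsection{Distance from compromise and rotation}

A theory of several criteria might escape dictatorship by limiting the number of
items. It can do so, but only by the following margin.

\begin{theorem}\label{thm:rate}
Let $4\le n<\infty$.
\begin{enumerate}[\rm(i)]
\item For every ordinal theory with range $n$ and any number of criteria, there
is an elementary theory such that, at every profile, the members $\rho_p$ and
$\bar\rho_p$ of the two theories satisfy
\[
\|\rho_p(\cdot,A)-\bar\rho_p(\cdot,A)\|\le\frac{60\,(|A|-1)}{n-3}
\qquad\text{for all $p$ and $A$.}
\]
\item For every $k\ge2$ there is an ordinal theory of $k$ criteria with range
$n$ that has the following property. For every elementary theory and every
$2\le m\le n-1$, the distance in {\rm(i)} is at least $(m-1)/(2n)$ for some
profile, some $p$, and some menu of size $m$.
\end{enumerate}
\end{theorem}

The two families also arise when no ordinal assumption is made.

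\begin{theorem}\label{thm:ramsey}
For every $m\ge1$ and $\delta>0$ there is $N$ with the following property. For
every substitution system $H$ on at least $N$ items, there are a set $Y$ of $m$
items and a compromise or rotation system $\bar H$ on $Y$ such that
\[
\|H_A(x,\cdot)-\bar H_A(x,\cdot)\|\le\delta
\qquad\text{for all $x\in Y$ and all menus $A\subseteq Y$.}
\]
In particular, this holds for the hitting kernels of every irreducible finite
Markov chain with at least $N$ states.
\end{theorem}

\section{Relation with the literature}\label{sec:lit}

Petralia (2024) characterizes the datasets that compromise explains, and locates
them among other classes of RUMs, including the uniquely identified RUMs of
Turansick (2022). We take the conclusions of that analysis as axioms and
characterize the model among all models. To our knowledge, this converse has not
been studied.

The Markov chain choice model is due to Blanchet, Gallego and Goyal (2016).
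Berbeglia (2016) shows that it is a RUM by ranking items in order of first
visit, and we reuse his argument. Gupta and Hsu (2020) obtain
\eqref{eq:diversion} for that model and, under irreducibility, identify the
chain from menus of sizes two and three. These papers assume the Markov
structure. Theorem~\ref{thm:markov} derives it from axioms and describes the
whole closure of the class, on whose boundary compromise lies.

Building a Markov process from consistent hitting distributions is a classical
problem (Knight and Orey, 1964), and Evans and Jaffe (2021) study chains that
are consistent under deletion of states. In our setting the construction is
standard when the matrix with rows $H_{X\setminus\{x\}}(x,\cdot)$ is
irreducible. The content of Theorem~\ref{thm:markov} is the reducible case.

Both families have antecedents. For $0<\gamma<1$, the kernels of $\Rt_\gamma$
appear in Feng and Tang (2022, Lemmas 2 and 3) as conditional choice
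probabilities of a Mallows-type model. The family $\Cm_\gamma$ combines
Petralia's model with the independent attention of Manzini and Mariotti (2014),
with the worst available item in place of their default option. Our contribution
is to show that there is nothing else.

Finally, Theorem~\ref{thm:main} is related to Arrow's theorem without the Pareto
principle (Wilson, 1972). Lemma~\ref{lem:cube} below is the neutral case of
Wilson's result for strict orders. Our theories do not output a ranking, and the
work lies in extracting transitive relations from substitution probabilities.
For stochastic choice, Pattanaik and Peleg (1986) show that regularity,
independence and a Pareto condition lead essentially to \emph{random}
dictatorship. Our axioms are different, and with unlimited range they exclude
randomization over the criteria as well.

\section{Concluding remarks}\label{sec:end}

A convex ordinal theory that forecasts from shares alone has very little
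freedom. Under our axioms and with unlimited range, it chooses a criterion, a
direction, an attention parameter, and whether the DM stops or starts again at
the end of the ranking. Compromise-based RUMs are the case in which she is fully
attentive and stops.

Our proof uses strict criteria and an unrestricted domain of profiles. It does
not cover ties, or domains in which the criteria are known to be correlated.
Both would be natural extensions. Another is to classify the theories that, like
the one in Remark~\ref{rem:axioms}, need a bounded number of parameters beyond
the shares.

\section*{Appendix: Proofs}

For a substitution system $H$ and $y\ne z$, put $h(x;y,z)=H_{\{y,z\}}(x,y)$.
For distinct $x,y,z$, Definition~\ref{def:families} gives
\begin{align}
\Cm_\gamma(\rhd):&\quad\text{if }y\rhd z,\text{ then }h(x;y,z)=\gamma
\text{ when }x\rhd y,\text{ and }h(x;y,z)=0\text{ otherwise};\label{eq:hC}\\
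\Rt_\gamma(\rhd):&\quad h(x;y,z)=\frac1{2-\gamma}
\text{ when $y$ is met before $z$ on the circle from $x$.}\label{eq:hR}
\end{align}
The remaining values follow from $h(x;y,z)+h(x;z,y)=1$.

\begin{proof}[\bf Proof of Lemma~\ref{lem:system}]
Let $\M$ be recoverable and put $H_A(x,\cdot)=\rho_{\one_x}(\cdot,A)$. By
Pooling, $\sum_xp(x)\rho_{\one_x}$ belongs to $\M$. It has shares $p$, so it
equals $\rho_p$ by Recovery. Loyalty gives $H_A(x,x)=1$ for $x\in A$, and hence
$H_AH_A=H_A$. Therefore $\rho_p$ and $\rho_{pH_A}$ agree on $A$. By Heredity,
$pH_B=pH_AH_B$ for all $B\subseteq A$ and all $p$, which proves
\eqref{eq:system}.

Conversely, given a substitution system, Recovery follows from $H_X=I$, and the
other three axioms are immediate from linearity and \eqref{eq:system}. Equation
\eqref{eq:diversion} is the $y$-th entry of $pH_A=pH_{A\cup\{x\}}H_A$. It
determines $H$ when $p$ is positive, because $\rho_p(x,A\cup\{x\})\ge p(x)$.
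\end{proof}

\begin{proof}[\bf Proof of Lemma~\ref{lem:families}]
For compromise, mark each item independently with probability $\gamma$. For
$x\notin A$, let the \emph{outcome in $A$} be the first marked item of $A$ below
$x$, or $\min(A,\rhd)$ if there is none. Its law is $H_A(x,\cdot)$.

Let $B\subseteq A$. Condition on the event that the first marked item of $A$
below $x$ is $a$. If $a\in B$, the outcome in $B$ is $a$. Otherwise it is
determined by the marks below $a$, which are independent of the event. In both
cases its conditional law is $H_B(a,\cdot)$. If no item of $A$ below $x$ is
marked, the outcomes are $\min(A,\rhd)$ and $\min(B,\rhd)$, and $H_B$ sends the
former to the latter. Thus the $x$-th rows of $H_AH_B$ and $H_B$ agree. For
$x\in A$ they agree trivially. When $\gamma=1$, $H_A(x_{i+1},\cdot)$ is the
point mass at $\max(A,\rhd_i)$, which gives the last claim.

For rotation with $\gamma>0$, consider the irreducible chain that advances
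$i\ge1$ places around the circle with probability $\gamma(1-\gamma)^{i-1}$. It
lands on each successive position independently with probability $\gamma$, so
its hitting kernels are those of $\Rt_\gamma(\rhd)$. They satisfy
\eqref{eq:system} by the strong Markov property. The case $\gamma=0$ follows by
continuity.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:markov}]
Hitting kernels form substitution systems, and the defining conditions are
preserved by limits. Conversely, let $H$ be a substitution system and let $\eta$
be the smallest positive entry of its matrices. For $0<\lambda<1$ put
\[
P=\frac1Z\sum_A\lambda^{|X\setminus A|}H_A,\qquad
Z=\sum_A\lambda^{|X\setminus A|},
\]
summing over all menus. The singleton menus make every entry of the stochastic
matrix $P$ positive.

Fix a menu $B$, $y\in B$ and $x\notin B$, and let $f=H_B(\cdot,y)$. For a menu
$A$, put $D=A\cup B$, so that $H_Df=f$. If $H_D(x,B\setminus A)=0$, then
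$H_D(x,\cdot)$ is supported on $A$. In that case
$H_A(x,\cdot)=(H_DH_A)(x,\cdot)=H_D(x,\cdot)$, and $(H_Af)(x)=f(x)$. Otherwise
$D\ne A$ and $H_D(x,B)\ge\eta$, so
\[
\frac{\lambda^{|X\setminus A|}}Z\le\lambda\,\frac{\lambda^{|X\setminus D|}}Z
\le\frac\lambda\eta\,P(x,B).
\]
Since $0\le f\le1$, summing over $A$ gives
\[
|Pf(x)-f(x)|\le\kappa\,P(x,B),\qquad\kappa=2^{|X|}\lambda/\eta .
\]
Writing $\one_B$ for the indicator of $B$, this says that, outside $B$, the
function $f+\kappa\one_B$ is subharmonic for $P$ and $f-\kappa\one_B$ is
superharmonic. On $B$, $f$ is the indicator of $y$. By optional stopping at the
first visit to $B$, the probability that the chain $P$ started at $x$ enters $B$
at $y$ differs from $f(x)=H_B(x,y)$ by at most $\kappa$. Now let $\lambda\to0$.

Finally, an irreducible chain with initial law $p$ orders the items by time of
first visit, and this random order rationalizes its choice probabilities. The
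set of RUMs is closed, so limits are RUMs too.
\end{proof}

\medskip
\noindent\textbf{Proof of Theorem~\ref{thm:main} and
Theorem~\ref{thm:rate}(i).}
Let $H^\pi$ be the substitution system at the profile $\pi$. Restriction is
equivalent to
\begin{equation}\label{eq:local}
H^\pi_A(x,\cdot)=H^{\pi|_Y}_A(x,\cdot)
\qquad\text{whenever }A\cup\{x\}\subseteq Y .
\end{equation}
Indeed, for $x\in Y$ the restriction $\rho_{\one_x}|_Y$ has shares $\one_x$, so
Restriction and Recovery give \eqref{eq:local}. Conversely, \eqref{eq:local} and
\eqref{eq:system} show that $\rho_p|_Y$ is the member of $\M(\pi|_Y)$ with
shares $pH^\pi_Y$. Elementary assignments are neutral and satisfy
\eqref{eq:local}, so they are ordinal theories.

For the converse, we first show that it is enough to control triples.

\begin{lemma}\label{lem:stable}
Let $H$ be a substitution system, and let $\bar H$ be that of
$\Cm_\gamma(\rhd)$ or $\Rt_\gamma(\rhd)$ on the same set. If
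$|h-\bar h|\le\delta$ on all triples of distinct items, then
$\|H_A(x,\cdot)-\bar H_A(x,\cdot)\|\le4(|A|-1)\delta$ for all $x$ and $A$.
\end{lemma}

\begin{proof}
List $A$ as $a_1\rhd\dots\rhd a_m$, where we may assume $m\ge2$. Put
$\nu_i=H_A(x,a_i)-\bar H_A(x,a_i)$. Since $\sum_i\nu_i=0$, it suffices to prove
$|\nu_i|\le4\delta$ for $i<m$. For distinct $y,z\in A$, applying
\eqref{eq:system} to both systems gives
\begin{equation}\label{eq:test}
\Big|\sum_i\nu_i\,\bar h(a_i;y,z)\Big|
=\Big|\sum_iH_A(x,a_i)\,(\bar h-h)(a_i;y,z)+(h-\bar h)(x;y,z)\Big|\le2\delta .
\end{equation}

For compromise, let $V_i=\nu_1+\dots+\nu_i$ and $V_0=0$. Taking
$(y,z)=(a_i,a_m)$ gives $|\nu_i+\gamma V_{i-1}|\le2\delta$ for $i<m$. Since
$V_i=(1-\gamma)V_{i-1}+(\nu_i+\gamma V_{i-1})$, induction yields
$\gamma|V_i|\le2\delta$ for $i<m$. Hence $|\nu_i|\le4\delta$ for $i<m$.

For rotation, let $u=1/(2-\gamma)\in[\frac12,1]$ and read indices modulo $m$.
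For $l\ne i$, let $J$ be the set of indices strictly between $l$ and $i$, moving
forward from $l$. Take $(y,z)=(a_i,a_l)$ in \eqref{eq:test}, and subtract the
constant $1-u$ from $\bar h$, which does not change the sum on the left. We get
\[
\Big|u\nu_i+(2u-1)\sum_{g\in J}\nu_g-(1-u)\nu_l\Big|\le2\delta .
\]
If $\nu_i>0$, let $l$ be the first index with $\nu_l\le0$ that is met moving
backward from $i$. All three terms are then nonnegative, so
$\nu_i\le2\delta/u\le4\delta$. The case $\nu_i<0$ is symmetric.
\end{proof}

Now fix an ordinal theory with range $n\ge4$. Put $\eps=1/(n-3)$, with $\eps=0$
if $n=\infty$. By Lemma~\ref{lem:stable} and averaging over $p$, it suffices to
find an elementary theory with
\begin{equation}\label{eq:goal}
|h-\bar h|\le15\eps\ \text{ on all triples},\qquad
\text{and}\quad h=\bar h\ \text{ if }k=1 .
\end{equation}

Let $S=\{-1,1\}^k$ and $s^+=(1,\dots,1)$. The \emph{type} $\tau(x,y)\in S$ of
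two distinct items has $i$-th coordinate $1$ if and only if $x\rhd^iy$. Say that
$r$ is \emph{between} $s$ and $t$ if $r_i\in\{s_i,t_i\}$ for every $i$. This is
exactly the condition for the existence of a profile with $\tau(x,y)=s$,
$\tau(y,z)=t$ and $\tau(x,z)=r$. A \emph{facet} is a set $\{s\in S:s_j=c\}$ with
$c\in\{-1,1\}$.

\begin{lemma}\label{lem:cube}
Suppose that $W\subseteq S$ contains every vector between two of its members,
and that $W\cup(-W)=S$. Then $W$ is $S$ or a facet.
\end{lemma}

\begin{proof}
Replacing one coordinate of a member by the same coordinate of another member
gives a member. So $W$ is the product of its $k$ projections. Since
$|W|\ge2^{k-1}$, at most one projection is a singleton.
\end{proof}

In the rest of this proof, $o$ denotes an item ranked last by all criteria. For
distinct $x,y\ne o$, put
\[
\alpha(x,y)=h(x;y,o),\qquad\beta(x,y)=h(o;x,y).
\]
By Neutrality and \eqref{eq:local}, these numbers depend only on $s=\tau(x,y)$,
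and we also write them as $\alpha(s)$ and $\beta(s)$. Note that
$\beta(s)+\beta(-s)=1$. Since $n\ge4$, we may compute $h$ on any triple after
deleting all other items and adjoining a new item $o$.

We may assume that
\begin{equation}\label{eq:wlog}
\alpha(-s^+)\le\tfrac12 .
\end{equation}
To see this, let all criteria rank three items in the order $a,b,c$. Then
$\alpha(-s^+)=h(b;a,c)$. For the theory that first reverses all criteria and
then applies $\M$, the corresponding number is $h(b;c,a)=1-h(b;a,c)$. One of the
two theories satisfies \eqref{eq:wlog}, and reversal preserves the class of
elementary theories.

The first step replaces one item by many near copies.

\begin{lemma}\label{lem:clone}
Let $M=\max_s\alpha(s)$ and $d(s)=M-\alpha(s)$. Then
\begin{enumerate}[\rm(a)]
\item $\min\{d(q),d(-q)\}\le\eps$ for every $q\in S$;
\item $d(r)\le d(s)+d(t)+\eps$ whenever $r$ is between $s$ and $t$.
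\end{enumerate}
\end{lemma}

\begin{proof}
Fix an integer $1\le m\le n-3$ and types $q,r,s,t$, with $r$ between $s$ and
$t$. Replacing $q$ by $-q$ if necessary, assume that $a=\alpha(q)$ is at least
$a'=\alpha(-q)$. Take a profile on $\{x,b,y\}$ with $\tau(x,b)=s$,
$\tau(b,y)=t$ and $\tau(x,y)=r$. Replace $b$ by a set $B=\{b_1,\dots,b_m\}$ that
occupies consecutive positions in each criterion, with $\tau(b_i,b_l)=q$ for
$i<l$. Then adjoin $o$. The resulting profile has $m+3\le n$ items.

Let $\mu_i=H_{B\cup\{o\}}(x,b_i)$ and $\sigma=\sum_i\mu_i\le1$. From
\eqref{eq:system}, applied to $\{b_l,o\}\subseteq B\cup\{o\}$,
\[
\alpha(s)=a\sum_{i<l}\mu_i+\mu_l+a'\sum_{i>l}\mu_i\qquad(1\le l\le m).
\]
The last of these equations reads $\alpha(s)=a\sigma+(1-a)\mu_m$. Subtracting
consecutive equations gives $(1-a')\mu_{l+1}=(1-a)\mu_l$. If $a<1$, the $\mu_l$
are therefore nonincreasing, and $\mu_m\le1/m$. Whether or not $a<1$, we obtain
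\begin{equation}\label{eq:block}
\alpha(s)\le a\sigma+\frac1m .
\end{equation}
Choosing $s$ with $\alpha(s)=M$ gives $d(q)\le1/m$.

For arbitrary $s$, \eqref{eq:block} and $a\le M$ give
$M(1-\sigma)\le d(s)+1/m$. We also have
\[
\alpha(r)=h(x;y,o)\ge\sum_iH_{B\cup\{o\}}(x,b_i)\,h(b_i;y,o)=\sigma\alpha(t).
\]
The inequality holds for irreducible chains, because a path that reaches $B$
before $o$, and from there reaches $y$ before $o$, visits $y$ before $o$. By
Theorem~\ref{thm:markov}, it holds for all substitution systems. Hence
\[
d(r)\le M-\sigma\alpha(t)=d(t)+(1-\sigma)\alpha(t)\le d(t)+d(s)+\frac1m .
\]
Take $m=n-3$, or let $m\to\infty$ if $n=\infty$.
\end{proof}

The second step separates compromise from rotation. Define
\[
e(x,y)=h(o;x,y)+h(o;y,x)\,h(y;x,o)=\beta(x,y)+\beta(y,x)\,\alpha(y,x).
\]
This too depends only on the type of $(x,y)$, and $e(s)+e(-s)\ge1$.

\begin{lemma}\label{lem:dichotomy}
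Either $\{s:e(s)=0\}$ is a facet, or $e(s)=e(-s)$ for all $s\in S$.
\end{lemma}

\begin{proof}
Consider an irreducible chain on $\{x,y,z,o\}$ started at $o$. For nonempty
$Y\subseteq\{x,y,z\}$, let $\omega(Y)>0$ be the probability that it visits $Y$
before returning to $o$. Excursions from $o$ are independent and identically
distributed. So, given that an excursion meets $\{x,y\}$, it does so first at
$x$ with probability $h(o;x,y)$. If it meets $y$ first, it goes on to visit $x$
with probability $h(y;x,o)$. Therefore
$e(x,y)=\omega(\{x\})/\omega(\{x,y\})$, and it follows that
\[
e(x,y)\,e(y,z)\,e(z,x)=e(y,x)\,e(z,y)\,e(x,z).
\]
This is a polynomial identity in the kernels, so by Theorem~\ref{thm:markov} it
holds for all substitution systems. For our theory it says that
\[
e(s)\,e(t)\,e(-r)=e(-s)\,e(-t)\,e(r)
\qquad\text{whenever $r$ is between $s$ and $t$.}
\]

Let $W=\{s:e(s)>0\}$, so that $W\cup(-W)=S$. Suppose that $s,t\in W$ and that
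$r\notin W$ is between them. Then $e(-r)>0$, so the left side is positive while
the right side is zero, a contradiction. By Lemma~\ref{lem:cube}, $W$ is a facet
or $S$. In the first case its complement is a facet. In the second, taking
$r=s=t$ gives $e(s)=e(-s)$.
\end{proof}

We now prove \eqref{eq:goal} in each case of Lemma~\ref{lem:dichotomy}.

\medskip
\noindent\emph{Case 1: $\{s:e(s)=0\}$ is a facet.}
There are a fixed $j$ and a fixed sign such that, with $\rhd=\pm\rhd^j$, we have
$e(y,z)=0$ whenever $y\rhd z$. For such a pair $\beta(y,z)=0$, hence
$\beta(z,y)=1$, and hence $\alpha(z,y)=0$. Let $x$ be a third item and put
$\mu=H_{\{y,z,o\}}(x,\cdot)$. By \eqref{eq:system},
\[
h(x;y,z)=\mu(y)+\mu(o)\beta(y,z)=\mu(y)
=\mu(y)+\mu(z)\alpha(z,y)=\alpha(x,y).
\]
If $y\rhd x$, this number is $0$. If $x\rhd y$, then $\alpha(y,x)=0$, so
$\alpha(x,y)=\max\{\alpha(x,y),\alpha(y,x)\}$. This lies in $[M-\eps,M]$ by
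Lemma~\ref{lem:clone}(a), and it equals $M$ if $k=1$. By \eqref{eq:hC},
condition \eqref{eq:goal} holds with the theory $\Cm_M(\rhd)$.

\medskip
\noindent\emph{Case 2: $e(s)=e(-s)$ for all $s$.}
For distinct $x,y,z$, consider the function $f=h(\cdot\,;y,o)-h(\cdot\,;z,o)$ on
$\{x,y,z,o\}$. It satisfies $f(y)=1-\alpha(y,z)$, $f(z)=\alpha(z,y)-1$ and
$f(o)=0$. Moreover,
\[
(H_{\{y,z\}}f)(o)=\beta(y,z)f(y)+\beta(z,y)f(z)=e(y,z)-e(z,y)=0 .
\]
So $f$ and $H_{\{y,z\}}f$ agree on $\{y,z,o\}$. By \eqref{eq:system}, both
functions are fixed by $H_{\{y,z,o\}}$, so they also agree at $x$. Writing
$h=h(x;y,z)$, we get
\begin{equation}\label{eq:flat}
\alpha(x,y)-\alpha(x,z)=h\,\big(1-\alpha(y,z)\big)-(1-h)\big(1-\alpha(z,y)\big).
\end{equation}

Put $u=\alpha(s^+)$ and $v=\alpha(-s^+)$. If all criteria rank the triple in the
order $y,x,z$, then $h=v$, and \eqref{eq:flat} becomes
$v-u=v(1-u)-(1-v)^2$, that is, $(1-v)(1-u-v)=0$. By \eqref{eq:wlog}, $u+v=1$ and
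$u\ge\frac12$.

We claim that, for some $j$, the function $\bar\alpha$ equal to $u$ on
$\{s_j=1\}$ and to $v$ on $\{s_j=-1\}$ satisfies
\begin{equation}\label{eq:near}
|\alpha-\bar\alpha|\le5\eps .
\end{equation}
If $k=1$, then $\alpha=\bar\alpha$. In general, let $d^*=\max_sd(s)$. If
$d^*\le5\eps$, any $j$ will do. Suppose that $d^*>5\eps$. Every type is between
$s$ and $-s$, so Lemma~\ref{lem:clone}(b) gives $d(s)+d(-s)\ge d^*-\eps$. By
Lemma~\ref{lem:clone}(a), one of $d(s)$ and $d(-s)$ therefore lies in
$[0,\eps]$ and the other in $[d^*-2\eps,d^*]$, where $d^*-2\eps>3\eps$. Thus
$W=\{s:d(s)\le\eps\}$ contains exactly one of $s$ and $-s$ for each $s$. If $r$
is between two members of $W$, then $d(r)\le3\eps$, and so $r\in W$. By
Lemma~\ref{lem:cube}, $W$ is a facet, say for coordinate $j$. On each of
$\{s_j=1\}$ and $\{s_j=-1\}$, the function $\alpha$ then varies by at most
$2\eps$. These sets contain $s^+$ and $-s^+$ respectively, which proves
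\eqref{eq:near}.

The coefficients of the four values of $\alpha$ in \eqref{eq:flat} have absolute
values summing to $3$. Replace $\alpha$ by $\bar\alpha$ there, and use
$\bar\alpha(s)+\bar\alpha(-s)=1$. The right side becomes $h-\bar\alpha(y,z)$,
and we obtain
\[
\Big|h(x;y,z)-\big(\bar\alpha(x,y)+\bar\alpha(y,z)+\bar\alpha(z,x)-1\big)\Big|
\le15\eps ,
\]
with no error if $k=1$. If $y$ is met before $z$ from $x$ on the circle of
$\rhd^j$, the expression in parentheses is $2u+v-1=u$. Otherwise it is
$u+2v-1=v$. By \eqref{eq:hR}, condition \eqref{eq:goal} holds with the theory
$\Rt_\gamma(\rhd^j)$, where $\gamma=2-1/u\in[0,1]$.

This completes the proof of Theorem~\ref{thm:main} and of
Theorem~\ref{thm:rate}(i).\qed

\begin{proof}[\bf Proof of Theorem~\ref{thm:ident}]
By Theorem~\ref{thm:main}, the theory is elementary.

(i) A theory cannot reveal a criterion that it ignores. On three items, the
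orders $a,b,c$ and $b,c,a$ give the same rotation, and the orders $a,b,c$ and
$a,c,b$ give the same model $\Cm_{1/2}$. This proves necessity.

Conversely, let the theory be $\Cm_\gamma(\rhd)$ with $\rhd=\pm\rhd^j$ and
$\gamma\ne\frac12$. By Lemma~\ref{lem:system}, a member with positive shares
determines $H$. On a triple $a\rhd b\rhd c$, we have $h(b;a,c)=h(c;a,b)=0$ and
$h(c;b,a)=h(b;c,a)=1$. So $a$ is the only item of the triple that receives no
demand from either of the other two. Then $b$ is the item that receives the
fraction $\gamma$, rather than $1-\gamma$, of the demand for $a$. Thus $H$
determines $\rhd$ on every triple.

(ii) Sufficiency holds because $\rhd_0=\rhd$ and $\rhd_{\ell-1}=-\rhd$. For
necessity, suppose first that the theory is built on a criterion other than $j$.
Then one model on $\{a,b,c\}$ contains the maximizers of both $a,b,c$ and
$a,c,b$. They have the same shares, contrary to Recovery. So the theory is built
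on $\rhd=\pm\rhd^j$. On $a\rhd b\rhd c$, the maximizers of $\rhd$ and $-\rhd$
must be $\rho_{\one_a}$ and $\rho_{\one_c}$. Hence $h(a;b,c)=h(c;b,a)=1$. In a
rotation, $h(c;b,a)\le\frac12$. So the theory is a compromise, with
$\gamma=h(a;b,c)=1$.

For the last statement, let a random order $\succ$ rationalize
$\rho\in\Cm_\gamma(\rhd)$. One exists by Theorem~\ref{thm:markov}. For distinct
items with $a\rhd b$ and $a\rhd c$, \eqref{eq:diversion} and \eqref{eq:hC} give
\[
\Pr(c\succ a\succ b)=\rho(a,\{a,b\})-\rho(a,\{a,b,c\})
=\rho(c,\{a,b,c\})\,h(c;a,b)=0 .
\]
List $X$ as $x_1\rhd\dots\rhd x_\ell$. Almost surely, $\succ$ places each $x_i$
either above all of $x_{i+1},\dots,x_\ell$ or below all of them. Such an order
is determined by $U=\{x:x\succ x_\ell\}$: start from $x_\ell$ and insert
$x_{\ell-1},\dots,x_1$ in turn, at the top if they are in $U$ and at the bottom
otherwise. For $T\subseteq X\setminus\{x_\ell\}$, we have
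$\Pr(U\subseteq T)=\rho(x_\ell,X\setminus T)$. By inclusion--exclusion, $\rho$
determines the law of $U$, and hence that of $\succ$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:rate}(ii)]
Write $x\gg y$ if $x\rhd^1y$ and $x\rhd^2y$. Let $g(x,y)$ equal $1$ if $x=y$,
$1/n$ if $x\gg y$, and $0$ otherwise. Put
$A^\circ=A\setminus\{\min(A,\rhd^1)\}$. Define $H_A(x,\cdot)$ as the vector
$\mu$ on $A$ that solves
\begin{equation}\label{eq:lower}
\sum_{a\in A}\mu(a)=1,\qquad
\sum_{a\in A}\mu(a)\,g(a,y)=g(x,y)\quad(y\in A^\circ).
\end{equation}
The solution exists and is unique. Indeed, the equations
\[
\mu(y)=g(x,y)-\frac1n\sum_{a\in A:\ a\gg y}\mu(a)
\]
determine $\mu$ on $A^\circ$ recursively down $\rhd^1$, and the total mass
determines the last entry.

If $x\in A$, the solution is $\one_x$. If $x\notin A$, induction down $\rhd^1$
shows, for $y\in A^\circ$, that $\mu(y)=0$ unless $x\gg y$, and that
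$0\le\mu(y)\le1/n$. The first claim uses the transitivity of $\gg$, and the
second uses $|A|\le n$. The last entry is then nonnegative as well, so $\mu$ is
a probability distribution.

If $B\subseteq A$, then $B^\circ\subseteq A^\circ$. So for $y\in B^\circ$ we
have $H_AH_B\,g(\cdot,y)=H_A\,g(\cdot,y)=g(\cdot,y)$, and uniqueness in
\eqref{eq:lower} gives $H_AH_B=H_B$. The construction is neutral and satisfies
\eqref{eq:local}, so it is an ordinal theory with range $n$.

Now let $X=A\cup\{x\}$ with $x\notin A$ and $|A|=m$. Let criteria $1$ and $2$
rank $x$ first and order $A$ in opposite ways. Then $H_A(x,A^\circ)=(m-1)/n$.
Given an elementary theory built on criterion $j$, choose
$i\in\{1,2\}\setminus\{j\}$ and move $x$ to the bottom of criterion $i$. The
elementary theory does not change, while $H_A(x,A^\circ)$ falls to $0$. With
$p=\one_x$, the distance is therefore at least $(m-1)/(2n)$ at one of the two
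profiles.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:ramsey}]
We may assume $m\ge4$. Fix any linear order $\rhd$ on the ground set. To each
triple $a\rhd b\rhd c$, attach the vector
\[
\theta=\big(h(a;b,c),\,h(b;a,c),\,h(c;a,b)\big)\in[0,1]^3 ,
\]
and measure distances between such vectors in the maximum norm. In each of the
systems $\Cm_\gamma(\pm\rhd)$ and $\Rt_\gamma(\pm\rhd)$, $\theta$ is the same
for all triples. Let $\Gamma$ be the set of these values.

A substitution system on four ordered items whose four triples have the same
$\theta$ defines, through \eqref{eq:local}, an ordinal theory with $k=1$ and
$n=4$. By Theorem~\ref{thm:main}, the common value lies in $\Gamma$. Put
$\delta'=\delta/(8m)$. The substitution systems on four items form a compact
set. Hence there is $0<\eta<\delta'$ such that, whenever the four values of
$\theta$ are within $\eta$ of each other, each of them is within $\delta'$ of a
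point of $\Gamma$.

Partition $[0,1]^3$ into finitely many cells of diameter at most $\eta$, and
color each triple by the cell containing its $\theta$. By Ramsey's (1930)
theorem, there is $N$, depending only on $m$ and the number of colors, such that
every coloring of the triples of a set of at least $N$ items has an $m$-element
subset $Y$ whose triples share one color. The rows and menus of $H$ that lie in
a given subset form a substitution system on that subset. Applying the previous
paragraph to four items of $Y$, we find that all values of $\theta$ on $Y$ are
within $2\delta'$ of a single point of $\Gamma$. Lemma~\ref{lem:stable} then
gives the bound $8(m-1)\delta'\le\delta$.
\end{proof}

\section*{References}
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}
\setlength{\itemsep}{1pt}}
\small
\item Berbeglia, G. (2016). Discrete choice models based on random walks.
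\emph{Operations Research Letters} 44, 234--237.
\item Blanchet, J., G. Gallego and V. Goyal (2016). A Markov chain approximation
to choice modeling. \emph{Operations Research} 64, 886--905.
\item Block, H. D. and J. Marschak (1960). Random orderings and stochastic
theories of responses. In \emph{Contributions to Probability and Statistics}.
Stanford University Press.
\item Evans, S. N. and A. Q. Jaffe (2021). Virtual Markov chains.
arXiv:2107.14268.
\item Feng, Y. and Y. Tang (2022). On a Mallows-type model for (ranked) choices.
\emph{Advances in Neural Information Processing Systems} 35. arXiv:2207.01783.
\item Gupta, A. and D. Hsu (2020). Parameter identification in Markov chain
choice models. \emph{Theoretical Computer Science} 808, 99--107.
arXiv:1706.00729.
\item Knight, F. and S. Orey (1964). Construction of a Markov process from
hitting probabilities. \emph{Journal of Mathematics and Mechanics} 13, 857--873.
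\item Luce, R. D. (1959). \emph{Individual Choice Behavior}. Wiley.
\item Manzini, P. and M. Mariotti (2014). Stochastic choice and consideration
sets. \emph{Econometrica} 82, 1153--1176.
\item Pattanaik, P. K. and B. Peleg (1986). Distribution of power under
stochastic social choice rules. \emph{Econometrica} 54, 909--921.
\item Petralia, A. E. (2024). Compromise-based Random Utility Models. arXiv
preprint, first posted August 2024.
\item Ramsey, F. P. (1930). On a problem of formal logic. \emph{Proceedings of
the London Mathematical Society} (2) 30, 264--286.
\item Turansick, C. (2022). Identification in the random utility model.
\emph{Journal of Economic Theory} 203, 105489.
\item Wilson, R. (1972). Social choice theory without the Pareto principle.
\emph{Journal of Economic Theory} 5, 478--486.
\end{list}

\end{document}
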